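# A Two-Point Proof of the Characterization of Binary Losses for Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained to separate samples of two probability measures yields an estimator of their density ratio, and the training loss decides which error of this estimator is minimized. Zellinger (2025) determined all strictly proper composite losses whose excess risk equals a prescribed Bregman divergence. That proof combines Savage's theorem, a regret formula for composite losses, a transformation identity for Bregman divergences and a functional equation for the Bayes risk.

In this work, we prove the full characterization without any of these tools. We subtract the standard ratio matching loss from the unknown loss and evaluate the risk for one pair of measures on two points. Two linear equations then show that the remainder is constant for each label. The argument needs only one derivative of the Bregman generator.

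## 1 Introduction

The density ratio $\beta:=\frac{\mathrm dP}{\mathrm dQ}$ of two probability measures supplies the weights for covariate shift adaptation (Shimodaira, 2000) and underlies estimators of divergences (Nguyen et al., 2010). It is often estimated by $\widehat\beta=g\circ f$, where the classifier $f$ is trained to tell $P$ from $Q$ and the increasing map $g$ turns scores into ratios. For a strictly convex generator $\phi$, the error is measured by the Bregman divergence

$$
B_\phi(\beta,\widehat\beta):=\mathbb E_{Q}\big[d_\phi(\beta,\widehat\beta)\big],\qquad d_\phi(z,r):=\phi(z)-\phi(r)-\phi'(r)(z-r).\tag{1}
$$

Given $\phi$ and $g$, Theorem 1 of Zellinger (2025) describes all strictly proper composite losses with excess risk $\frac12B_\phi(\beta,g\circ f)$. Its proof passes from ratios to class probabilities, identifies the Bayes risk of the unknown loss, and then reconstructs the loss from its Bayes risk.

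We compare losses directly instead. The Bayes risk does not depend on the classifier, so it drops out when we fix the measures and vary the classifier. Our contributions are:

- **Proof (Section 4, Subsection A.1):** We derive both directions of the characterization from one algebraic identity. No result on proper losses is used.
- **Hypotheses (Section 4):** The generator need not be twice differentiable, the link of the loss is derived rather than presupposed, and a single pair $P\neq Q$ already forces the form of the loss.
- **Convex losses (Section 4):** The accompanying convexity criterion follows by differentiating two explicit formulas.

## 2 Related Work

Expanding Eq. 1 gives $B_\phi(\beta,\widehat\beta)=\mathbb E_P[u(\widehat\beta)]+\mathbb E_Q[v(\widehat\beta)]+\mathbb E_Q[\phi(\beta)]$ whenever the terms are finite, where

$$
u(r):=-\phi'(r),\qquad v(r):=r\phi'(r)-\phi(r).\tag{2}
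$$

This is the ratio matching objective of Sugiyama et al. (2012) and Gutmann & Hirayama (2011, Eqs. 5 and 13). Hines & Miles (2025, Section 2.2) state it as an excess risk identity. Our proof of sufficiency is this known expansion, carried out pointwise.

**Example 1.** Familiar losses are of the form $(u\circ g,\,v\circ g)$.

| Method | $\phi(r)$ | $g(t)$ | $u(g(t))$ | $v(g(t))$ |
|---|---|---|---|---|
| Least squares (Kanamori et al., 2009) | $r^2/2$ | $t$, for $t\ge0$ | $-t$ | $t^2/2$ |
| Logistic regression | $r\log r-(1+r)\log(1+r)$ | $e^t$ | $\log(1+e^{-t})$ | $\log(1+e^{t})$ |
| Boosting | $-2\sqrt r$ | $e^{2t}$ | $e^{-t}$ | $e^{t}$ |
| Exponential weight (Zellinger, 2025) | $e^{2r}/4$ | $\frac12\log(2t)$, for $t\ge\frac12$ | $-t$ | $\frac t2(\log(2t)-1)$ |

A second line of work starts from the loss. Building on Savage (1971) and Reid & Williamson (2010), Menon & Ong (2016) express the excess risk of a smooth strictly proper composite loss in the form of Eq. 1. Their tool is an identity between Bregman divergences of class probabilities and of ratios. Nock et al. (2016) generalize this identity, and Yu et al. (2021) give a simpler proof without second derivatives. Moustakides & Basioti (2019) use a differential equation to describe the smooth losses whose minimizer is a given function of $\beta$.

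The converse statement, that $\phi$ and $g$ determine the loss up to two constants, is due to Zellinger (2025). We know of no proof of it other than the original one. Testing on finitely supported measures is a standard device in characterizations of losses, see Savage (1971) and Banerjee et al. (2005). Our test measures are two-point versions of the mirrored pairs in the proof of Lemma 4 of Zellinger (2025). There the classifier is fixed and the measures vary, whereas we reverse these roles.

## 3 Notation and Problem

Let $\mathcal X\subset\mathbb R^d$ be compact with at least two points. Let $P\ll Q$ be probability measures on $\mathcal X$, and fix a version of $\beta$ with values in $[0,\infty)$. Draw a label $y\in\{-1,1\}$ by a fair coin, then draw $x$ from $P$ if $y=1$ and from $Q$ otherwise. The joint law $\rho$ has marginal and class probability

$$
\mathrm d\rho_{\mathcal X}=\tfrac12(1+\beta)\,\mathrm dQ,\qquad \eta(x):=\rho(y=1|x)=\frac{\beta(x)}{1+\beta(x)}.\tag{3}
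$$

Scores lie in an interval $V\subseteq\mathbb R$, for instance $V=\mathbb R$. A *loss* is a measurable function $\ell:\{-1,1\}\times V\to\mathbb R$, with *partial losses* $\ell_y:=\ell(y,\cdot)$. The *risk* of a measurable classifier $f:\mathcal X\to V$ is

$$
\mathcal R(f):=\mathbb E_{(x,y)\sim\rho}[\ell(y,f(x))]=\tfrac12\,\mathbb E_Q\big[\beta\,\ell_1(f)+\ell_{-1}(f)\big].\tag{4}
$$

The *conditional risk* and the *conditional Bayes risk* are

$$
L(\eta,t):=\eta\,\ell_1(t)+(1-\eta)\,\ell_{-1}(t),\qquad \underline L(\eta):=\inf_{t\in V}L(\eta,t).
$$

A *link* is a bijection $\Psi:J\to V$ with $(0,1)\subseteq J\subseteq[0,1]$. The loss is *strictly proper composite* if, for some link, $\Psi(\eta)$ is the only minimizer of $L(\eta,\cdot)$ for every $\eta\in J$. The excess risk over the Bayes classifier $f^\ast:=\Psi\circ\eta$ is then

$$
\mathcal R(f)-\mathcal R(f^\ast)=\int_{\mathcal X}\big(L(\eta(x),f(x))-\underline L(\eta(x))\big)\,\mathrm d\rho_{\mathcal X}(x).\tag{5}
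$$

The integral always exists in $[0,\infty]$. It serves as the definition of the left side when the risks are not both finite, or when $\eta(x)$ is an end point missing from $J$, as can happen for the logistic link.

We will use that a strictly convex function lies strictly above its tangents away from the point of contact. That is, $d_\phi(z,r)\ge0$, with equality exactly for $z=r$. Our question is:

> *Can the loss be read off directly from the identity $\mathcal R(f)-\mathcal R(f^\ast)=\frac12B_\phi(\beta,g\circ f)$, without first finding its Bayes risk?*

## 4 Characterization of Losses from Two Points

The proof of the next theorem, given in full in Subsection A.1, answers this question positively.

**Theorem 1** (Zellinger, 2025, Theorem 1, there for twice differentiable $\phi$). *Let $g:V\to[0,\infty)$ be strictly increasing. Let $\phi:[0,\infty)\to\mathbb R$ be continuous, strictly convex, and differentiable at the points of $g(V)$. For a loss $\ell$, the following are equivalent.*

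*(i) The loss is strictly proper composite, and for all $P\ll Q$ and all classifiers $f\in L^1(Q)$,*

$$
\mathcal R(f)-\mathcal R(f^\ast)=\tfrac12B_\phi(\beta,g\circ f).\tag{6}
$$

*(ii) The map $\Psi^{-1}:=\frac g{1+g}$ is the inverse of a link, and there are $c_1,c_2\in\mathbb R$ such that, for all $t\in V$ and $\widehat\eta=\Psi^{-1}(t)$,*

$$
\ell_1(t)=\gamma(\widehat\eta)+(1-\widehat\eta)\gamma'(\widehat\eta),\qquad \ell_{-1}(t)=\gamma(\widehat\eta)-\widehat\eta\,\gamma'(\widehat\eta),\tag{7}
$$

*where $\gamma(\widehat\eta):=-(1-\widehat\eta)\,\phi\big(\frac{\widehat\eta}{1-\widehat\eta}\big)+c_2\widehat\eta+c_1$.*

**Remark 1 (on Novelty).** What is new here is the proof of necessity. The original proof (Zellinger, 2025, Appendix B) rests on

- (a) the Bregman identity of Menon & Ong (2016),
- (b) the regret formula of Reid & Williamson (2010),
- (c) a functional equation for the Bayes risk, solved with two one-parameter families of measures, and
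- (d) the representation theorem of Savage (1971).

Our proof of necessity neither cites nor reproves these steps. It replaces all four by the observation that two functions $a$ and $b$ are constant as soon as $2a+b$ and $a+2b$ are.

**Remark 2 (on the Hypotheses).** The original statement writes $g:\mathbb R\to\mathbb R$ and $\Psi:[0,1]\to\mathbb R$. We have spelled out three conditions that are implicit there.

- Since $\phi$ is evaluated at $g(t)$, the scores must satisfy $g(t)\geq0$. Then $\frac g{1+g}<1$, so at least one end point of the link exists only as a limit. Subsection A.2 treats these limits, and also negative values of $g$ when $\phi$ has a larger domain.
- The notation $\Psi^{-1}:=\frac g{1+g}$ presupposes that this map inverts a link, that is, $g(V)\supseteq(0,\infty)$. We prove that (i) forces this condition, so it cannot be omitted from (ii).
- The original proof takes an interior point of $\mathcal X$, while we need only two points. One point does not suffice: then $P=Q$, and adding $-y\operatorname{sign}(g(t)-1)$ to a loss in (ii) preserves (i) but destroys Eq. 7.

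Theorem 1 covers all rows of Example 1, including the logistic and boosting generators, which are not differentiable at $0$. Moreover, the two-point measures in its proof are only a convenience.

**Corollary 1.** *Let $\phi$ and $g$ be as in Theorem 1, and let $\ell$ be any loss, proper or not. Fix one pair $P\ll Q$ with $P\ne Q$ and $\mathbb E_Q|\phi(\beta)|<\infty$. If $\mathcal R(f)-\frac12B_\phi(\beta,g\circ f)$ is the same for all classifiers with at most two values, then Eq. 7 holds with $\widehat\eta=\frac{g(t)}{1+g(t)}$ for some $c_1,c_2\in\mathbb R$.*

We also recover the description of the convex losses.

**Corollary 2** (Zellinger, 2025, Corollary 1). *Let $\ell$ satisfy (ii). On $g(V)$, suppose that $\phi$ is three times differentiable with $\phi''>0$, and that $g^{-1}$ is twice differentiable with $(g^{-1})'>0$. Then both partial losses are convex if and only if*

$$
-\frac1r\le\frac{\phi'''(r)}{\phi''(r)}-\frac{(g^{-1})''(r)}{(g^{-1})'(r)}\le0\quad\text{for all } r\in g(V),\tag{8}
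$$

*where $-1/0:=-\infty$.*

Both corollaries are proven in Subsection A.3.

## 5 Conclusion and Future Work

A loss whose excess risk is $\frac12B_\phi(\beta,g\circ f)$ is the ratio matching loss plus one constant for each label. We showed that this is already visible on two points, where it reduces to two linear equations. The theory of proper losses is not needed for either direction. Our argument concerns population risks only, and does not address the question of sample complexity raised by Zellinger (2025).

# Appendix

## A Proofs

### A.1 Main Characterization

*Proof of Theorem 1.* Let $u,v$ be as in Eq. 2. For an arbitrary loss, define the remainders

$$
a:=\ell_1-u\circ g,\qquad b:=\ell_{-1}-v\circ g.
$$

For $r=g(t)$ and $\widehat\eta=\frac r{1+r}$, the definition of $\gamma$ and the chain rule give

$$
\gamma(\widehat\eta)=-\frac{\phi(r)}{1+r}+c_2\widehat\eta+c_1,\qquad \gamma'(\widehat\eta)=\phi(r)-(1+r)\phi'(r)+c_2.
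$$

The right sides in Eq. 7 are therefore $u(r)+c_1+c_2$ and $v(r)+c_1$. So *Eq. 7 holds for some $c_1,c_2$ exactly when $a$ and $b$ are constant.*

Since $z\,u(r)+v(r)=d_\phi(z,r)-\phi(z)$, every loss satisfies

$$
z\,\ell_1(t)+\ell_{-1}(t)=d_\phi(z,g(t))-\phi(z)+z\,a(t)+b(t),\qquad z\ge0,\ t\in V.\tag{9}
$$

**Necessity.** Assume (i). Fix distinct $x_0,x_1\in\mathcal X$, and write $(p,1-p)$ for the measure $p\delta_{x_0}+(1-p)\delta_{x_1}$. Take $P=(\frac23,\frac13)$ and $Q=(\frac13,\frac23)$. For $s,t\in V$, let $f$ equal $s$ at $x_0$ and $t$ elsewhere. Evaluating Eq. 9 at $(\beta(x),f(x))$, averaging over $Q$ and using Eq. 4, we get

$$
2\mathcal R(f)-B_\phi(\beta,g\circ f)+\mathbb E_Q[\phi(\beta)]=\frac{2a(s)+b(s)}3+\frac{a(t)+2b(t)}3.
$$

By Eq. 6, the left side equals $2\mathcal R(f^\ast)+\mathbb E_Q[\phi(\beta)]$, which depends on neither $s$ nor $t$. Hence $2a+b$ and $a+2b$ are constant, and so are $a$ and $b$. This is Eq. 7.

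It remains to identify the link. Let $\widetilde\Psi$ be the link granted by (i), and let $p\in(0,1)$. For $P=(p,1-p)$, $Q=(1-p,p)$ and $f=f^\ast$, Eq. 6 gives $B_\phi(\beta,g\circ f^\ast)=0$. At $x_0$ this forces $g(\widetilde\Psi(p))=\frac p{1-p}$. Thus the injective map $\frac g{1+g}:V\to[0,1)$ attains every $p\in(0,1)$, and is the inverse of a link.

**Sufficiency.** Assume (ii), so that $a$ and $b$ are constant and $g(V)\supseteq(0,\infty)$. Let $z\ge0$ and $\eta=\frac z{1+z}$. The left side of Eq. 9 is $(1+z)L(\eta,t)$. On the right side, only $d_\phi(z,g(t))$ depends on $t$. This term is nonnegative and vanishes exactly when $g(t)=z$, that is, when $\Psi^{-1}(t)=\eta$. Hence $\ell$ is strictly proper composite with link $\Psi$.

The infimum of this term over $t$ is $0$. For $z>0$ it is attained, and for $z=0$ we have $0\le d_\phi(0,r)\le\phi(0)-\phi(r)+r\phi'(1)\to0$ as $r\downarrow0$. Subtracting from Eq. 9 its infimum over $t$ therefore leaves

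$$
(1+z)\big(L(\eta,t)-\underline L(\eta)\big)=d_\phi(z,g(t)).
$$

Put $z=\beta(x)$ and $t=f(x)$, and integrate against $\frac12Q$. By Eqs. 3 and 5, the result is Eq. 6. ∎

### A.2 End Points and Negative Values

This subsection supplements Remark 2 and is not used above.

**End points.** Let $\ell$ satisfy (ii). Adjoin the missing ends of $V$ as $\Psi(0)$ and $\Psi(1)$, and extend $L(\eta,\cdot)$ to them by limits. Expanding both sides verifies

$$
d_\phi(z,r')-d_\phi(z,r)=d_\phi(r,r')+(r-z)\big(\phi'(r')-\phi'(r)\big),
$$

so $d_\phi(z,r)$ increases strictly as $r$ moves away from $z$. By Eq. 9, for $\eta<1$ the function $L(\eta,t)$ increases strictly as $t$ moves away from $\Psi(\eta)$. The same holds for $\eta=1$, because $\ell_1=-\phi'\circ g+c_1+c_2$ is strictly decreasing. The limits thus exist in the extended reals, and $\Psi(\eta)$ is the only minimizer for every $\eta\in[0,1]$. In particular $L(\eta,\Psi(\eta))=\underline L(\eta)$ at the end points, in agreement with Eq. 5.

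**Negative values.** Suppose that $\phi$ is strictly convex and differentiable on an interval containing $[0,\infty)$, and that $g$ takes all positive values and also negative values in this interval. An example is least squares with $g(t)=t$ on $\mathbb R$. Eq. 9 does not involve the sign of $g$. The same arguments therefore show that Eq. 6, with the excess risk of Eq. 5, holds if and only if $a$ and $b$ are constant on all of $V$. In that case $g^{-1}(\frac\eta{1-\eta})$ is again the only minimizer of $L(\eta,\cdot)$ for $\eta\in(0,1)$.

### A.3 Single Pairs and Convex Losses

*Proof of Corollary 1.* Choose a measurable set $A$ such that $p:=P(A)$ differs from $q:=Q(A)$. Let $f$ equal $s$ on $A$ and $t$ elsewhere. Averaging Eq. 9 over $Q$ as before shows that

$$
p\,a(s)+q\,b(s)+(1-p)\,a(t)+(1-q)\,b(t)
$$

depends on neither $s$ nor $t$. So $pa+qb$ and $(1-p)a+(1-q)b$ are constant. This system has determinant $p-q\ne0$, hence $a$ and $b$ are constant. ∎

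The next computation parallels Lemma 2 of Moustakides & Basioti (2019).

*Proof of Corollary 2.* Put $h:=\phi''/(g^{-1})'>0$. Up to constants, $\ell_1=u\circ g$ and $\ell_{-1}=v\circ g$. With $r=g(t)$, this gives

$$
\ell_1'(t)=-h(r),\qquad \ell_{-1}'(t)=r\,h(r).
$$

Since $g$ is increasing and $g(V)$ is an interval, both partial losses are convex exactly when $h'(r)\le0$ and $h(r)+rh'(r)\ge0$ on $g(V)$. These two conditions say that $-1/r\le h'(r)/h(r)\le0$, and $h'/h$ is the middle term of Eq. 8. ∎
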